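# Support vector proliferation requires $2n\log n$ features under every distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The hard-margin support vector machine (SVM) and minimum-norm least squares return the same predictor when every training example is a support vector. For isotropic Gaussian features, this *support vector proliferation* sets in at dimension $2n\log n$, and the known lower bounds assume independent subgaussian coordinates. We prove that no distribution does better than the Gaussian. If $d\le(2-\epsilon)n\log n$, then for every distribution on $\mathbb R^d$ with random labels, proliferation fails with probability bounded away from zero at some sample size of order $n$ and at most $n$. The result needs no independence between coordinates, no moments and no condition on the covariance, and the constant $2$ is optimal. It follows from a distribution-free lower bound on the tail of the least squares prediction. The same proof gives a lower bound for the irrepresentable condition of the Lasso under an arbitrary design.

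## 1 Introduction

Given examples $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, the hard-margin SVM and the interpolating ordinary least squares (OLS) fit are

$$w_{\rm svm}=\arg\min\{\|w\|_2:\ y_iw^\top x_i\ge1\ \ \forall i\},\qquad w_{\rm ols}=\arg\min\{\|w\|_2:\ y_iw^\top x_i=1\ \ \forall i\}.$$

They agree when every example is a support vector. This event is called *support vector proliferation* (SVP). Muthukumar et al. [11] and Hsu, Muthukumar and Xu [9] showed that it is likely once $d\gtrsim n\log n$ in several feature models. Ardeshir, Sanford and Hsu [2] proved a converse for independent subgaussian features and located the Gaussian threshold at $2n\log n$. They asked how general the phenomenon is and whether the threshold is universal.

Features built from kernels or networks have dependent coordinates, and they can be sparse, clustered or badly conditioned. We allow all of this and ask three questions.

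1. *Can some distribution make the SVM and OLS agree with fewer than $2n\log n$ features?*

   No. With random labels, SVP can hold with high probability at all sample sizes up to $n$ only if $d\ge(2-o(1))n\log n$. Gaussian features attain the bound.

2. *What forces SVP to fail?*

   Below this dimension, the least squares fit to random signs *overshoots*: it reaches absolute value $1$ on a set of mass greater than $1/n$.

3. *Is the obstruction specific to the SVM?*

   No. It also limits the irrepresentable condition of the Lasso, for every sufficiently wide design matrix.

The mode of failure that we prove is weaker than the one known for Gaussian features. We obtain a constant probability at some sample size in $[cn,n]$, whereas [2] obtains probability tending to one at size $n$.

### 1.1 Outline of our results

Section 2 gives definitions and the closest earlier results. Section 3 states the lower bound (Theorem 1), its sharpness, and the overshoot bound (Theorem 2). Section 4 states the result about finite point sets that underlies both (Theorem 3), applies it to the Lasso, and summarizes the proof. Section 5 states what remains open. Full proofs are in the appendices.

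### 1.2 Related work

**Conditions for SVP.** Sufficient conditions are known for independent and Haar features [9, 11], mixtures [4, 14], and kernels and structured features [10]. The converses in [2, 9] assume independent coordinates. Buhot and Gordon [3] computed the fraction of support vectors for Gaussian data by methods of statistical physics.

**Distribution-free limits.** Cover's separability threshold [5] holds for all points in general position with random labels, and we use the same label model. Holzmüller [8] bounded the variance of ridgeless regression from below for essentially all distributions. SVP depends on an event of probability about $1/n$, which a variance bound does not control (Remark 1).

**Sparse recovery.** The absence of overshoots is the irrepresentable condition [7, 16]. Wainwright [13] found its threshold for Gaussian designs.

**Borrowed techniques.** We use the second moment method for planted measures and the rank bound of Welch [15], in the form found in [1]. Our maximum principle is a restricted form of Tropp's exact recovery condition [12]. The way we use it is guided by the potential theory of inverse M-matrices [6].

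## 2 Preliminaries

### 2.1 Equivalent formulations of SVP

Logarithms are natural. Let $K$ be the Gram matrix of $x_1,\dots,x_m$. As in [9], support vectors are the examples with positive dual coefficient. We say that *SVP holds at size $m$* if $K$ is invertible and $y_i(K^{-1}y)_i>0$ for all $i\le m$.

For invertible $K$, this is equivalent to $y_iw_{\setminus i}^\top x_i<1$ for all $i$, where $w_{\setminus i}$ is the OLS fit without example $i$ [9, Lemma 1]. If the features have a density and $m\le d$, it is almost surely equivalent to $w_{\rm svm}=w_{\rm ols}$.

### 2.2 Data model

The $x_i$ are independent draws from an arbitrary distribution $\mu$ on $\mathbb R^d$. The $y_i$ are uniform signs, independent of each other and of the features. SVP depends only on the vectors $y_ix_i$, so for symmetric $\mu$ our results also cover arbitrary fixed labels.

### 2.3 Previous results

The following two results are stated for comparison and are not used in our proofs.

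**Theorem A** ([2, Theorem 4]). *Let $\mu=\mathcal N(0,I_d)$ and fix $\epsilon\in(0,1)$. The probability of SVP at size $n$ tends to $0$ if $d=(2-\epsilon)n\log n$, and to $1$ if $d=(2+\epsilon)n\log n$.*

**Theorem B** ([8]). *Suppose that $\mu$ has a finite, invertible second moment matrix and that $n\le d$ samples are almost surely linearly independent. Then $\mathbb E(w_{\rm ols}^\top x)^2\ge n/(d+1-n)$ for a fresh $x\sim\mu$.*

## 3 SVP threshold for arbitrary distributions

**Theorem 1** (Distribution-free threshold). *For each $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $d\le(2-\epsilon)n\log n$, then for every distribution $\mu$ on $\mathbb R^d$ there is $m\in[cn,n]$ with*
$$\Pr[\text{SVP fails at size }m]\ge c .$$

The constant $2$ cannot be increased.

**Proposition 1.** *If $\mu=\mathcal N(0,I_d)$ and $d\ge(2+\epsilon)n\log n$, then $\max_{m\le n}\Pr[\text{SVP fails at size }m]\le n^{-\epsilon/2+o(1)}$.*

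Failure becomes very likely as the sample grows past the threshold.

**Corollary 1.** *Let $\tau$ be the first size at which SVP fails. There is an absolute constant $c>0$ such that, for all large $d$, all $\mu$ on $\mathbb R^d$ and all integers $J\ge1$,*
$$\Pr\big[\tau>J\lceil d/\log d\rceil\big]\le(1-c)^J .$$

Theorem 1 and Corollary 1 follow from a statement about least squares alone.

**Theorem 2** (Least squares overshoots). *For each $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $d\le(2-\epsilon)n\log n$, then for every $\mu$ there is $m\in[cn,n]$ such that, with probability at least $c$, either $x_1,\dots,x_m$ are linearly dependent or their OLS fit satisfies*
$$\mu\{x:\ |w_{\rm ols}^\top x|\ge1\}>1/n .$$

**Remark 1.** A normal variable with the variance $n/d$ suggested by Theorem B would have exactly the required tail. A large variance does not imply an overshoot, however. For the kernel $e^{-|s-t|}$ on $[0,1]$, the inverse Gram matrix of distinct points is strictly diagonally dominant. SVP then holds for every labeling, although the predictions on a uniform sample have variance of order one. A proof must show that finitely many features cannot imitate this example.

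## 4 Overshoots in finite point sets

A *pool* is a list $\Omega$ of $N=\lceil n\log^{100}n\rceil$ vectors in $\mathbb R^d$. Put $\pi=n/N$. Given a labeled subset $S$, a point $v\in\Omega\setminus S$ *overshoots* if the OLS fit to $S$ has absolute value at least $1$ at $v$. The labeled subset is *calm* if it is linearly independent and at most $1/\pi$ points overshoot. A *subsample of density $p$* contains each point independently with probability $p$ and has uniform labels.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there are $c>0$ and $n_0$ with the following property. For $n\ge n_0$ there are four densities in $[\epsilon\pi/100,\pi]$, depending only on $n$ and $\epsilon$, such that for every pool in dimension $d\le(2-\epsilon)n\log n$, a subsample of one of these densities fails to be calm with probability at least $c$.*

**Corollary 2** (Lasso). *For each $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $k$. Let $A$ be any $d\times p$ matrix with $p\ge k\log^{101}k$ and $d\le(2-\epsilon)k\log k$. For some $m\in[ck,k]$, a uniformly random support $S$ of size $m$ with uniform signs $y$ violates the irrepresentable condition with probability at least $c$. That is, $A_S$ is rank deficient or $\|A_{S^c}^\top A_S(A_S^\top A_S)^{-1}y\|_\infty\ge1$.*

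The Gaussian threshold is $2k\log(p-k)$ [13], so the constant is sharp when $p=k^{1+o(1)}$.

We prove Theorem 3 in Appendix B by contradiction, in three stages.

First, we fix a small subsample and project it out. Each remaining point $z$ then has a function $g_z$ that equals $1$ at $z$ and vanishes on the subsample. Any set of $\log^{0.99}n$ points is sampled with probability $n^{-o(1)}$. Calmness therefore forces sparse combinations of the $g_z$ to obey a maximum principle.

Second, we exclude clusters like those in Remark 1. In a cluster, the dual coefficients can be made small. We choose further cluster points to minimize a regularized dual coefficient, which leaves it insensitive to nearby points. Calmness makes it insensitive to distant points. The resulting matrix of sensitivities is too close to the identity to have rank at most $d$.

Third, in the absence of clusters, we write $g_x$ as a combination of the other $g_z$ with small coefficients. We tilt the sampling probabilities and labels so that the sample reproduces this combination. The tilt has relative entropy about $d/(2n)$, which is below $\log n$, so many points $x$ overshoot.

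## 5 A zero-one law at every sample size?

Our proof uses calmness at several sample sizes. We expect that one size suffices and that failure has probability tending to one.

**Conjecture 1.** *If $d\le(2-\epsilon)n\log n$, then $\sup_\mu\Pr[\text{SVP holds at size }n]\to0$.*

Two other questions remain. One is whether Theorem 1 holds for labels that depend on the features. The other is whether $\log k$ can be replaced by $\log p$ in Corollary 2.

## A Proofs for Section 3

**Proof of Theorem 2 and Corollary 2.** Apply Theorem 3 with $n'=\lfloor(1-\epsilon/4)n\rfloor$ and $\epsilon/3$ to a pool of independent draws from $\mu$. For one of the four densities, the subsample is not calm with probability at least $c/4$. Its size lies in $[\epsilon n/1000,n]$ with probability $1-o(1)$. So for some $m$ in this range, the probability conditional on size $m$ is at least $c/5$.

Given its size, the subsample is an independent sample from $\mu$, independent of the rest of the pool. If its overshoot set has mass at most $1/n$, then the number of overshoots is dominated by $\mathrm{Bin}(N,1/n)$. This is at most $N/n'$ with probability $1-o(1)$, which proves Theorem 2.

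For Corollary 2, put $n=k$ and let the pool consist of $N$ columns chosen at random without replacement. A subsample that is not calm violates the irrepresentable condition. ∎

**Proof of Theorem 1 and Corollary 1.** SVP is an open condition on the features. By adding Gaussian noise and letting its variance tend to zero, we may assume that $\mu$ has a density. We show that, conditionally on the first $j\ge0$ examples, SVP fails with probability at least $c'$ at some size in $[j+c'n,j+n]$. We may assume $j+n\le d$, since otherwise it fails surely at size $j+n$.

Project $\mu$ onto the orthogonal complement of $x_1,\dots,x_j$. Take $m$ and $c$ from Theorem 2, applied with $n-1$ and $\epsilon/2$. The OLS fit to $j+m$ examples is $w=w_0+w_1$, where $w_1$ is the fit to the $m$ projected examples and $w_0$ does not depend on their labels.

Reversing these labels gives $w_0-w_1$. If $|w_1^\top x|\ge1$, then at least one of $|(w_0\pm w_1)^\top x|$ is at least $1$. Hence $\mu\{|w^\top x|\ge1\}>1/(2n)$ with probability at least $c/2$.

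Suppose that SVP fails at size $j+m$ with probability at most $c/4$. Then, with probability at least $c/(16n)$, SVP holds at that size and the next example satisfies $yw^\top x\ge1$. On this event, $w$ is the SVM solution for $j+m+1$ examples, and the last example is the only one with a zero dual coefficient. The corresponding events for the last $m+1$ examples are disjoint and equally likely. So SVP fails at size $j+m+1$ with probability at least $(m+1)c/(16n)\ge c^2/16$.

Theorem 1 is the case $j=0$. For Corollary 1, take $\epsilon=1/2$ and consecutive blocks of length $n=\lceil d/\log d\rceil$. ∎

**Proof of Proposition 1.** This is the argument of [2, 9]. Given the other examples, $y_iw_{\setminus i}^\top x_i$ is a centered normal variable whose variance is distributed as $(m-1)/\chi^2_{d-m+2}$. That variance is at most $(1+o(1))n/d$ except with probability $e^{-n}$. Apply the normal tail bound and sum over $i$. ∎

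## B Proofs for Section 4

We prove Theorem 3. Set
$$L=\log n,\quad \delta=\epsilon/100,\quad \zeta=10^{-5}\epsilon\delta^2,\quad \eta=L^{-0.001},\quad M=\lceil L^{0.99}\rceil,$$
$$p_0=\delta\pi,\quad p_1=L^{-20}\pi,\quad p_2=L^{-0.6}\pi,\quad p_3=(1-\delta)\pi .$$
Let $S_0\subset\Omega$ have density $p_0$, and let $S_i\subset\Omega\setminus S_0$ have density $p_i$ for $i=1,2,3$. The four densities in the theorem are those of $S_0$ and the sets $S_0\cup S_i$.

Suppose the theorem is false. Then along a sequence $n\to\infty$ there are pools for which all four subsamples are calm with probability $1-o(1)$. Implied constants below depend only on $\epsilon$.

Calm sets stay calm under small perturbations. After padding with zeros and perturbing, we may assume that $d=\lfloor(2-\epsilon)nL\rfloor$ and that any $d$ pool vectors are linearly independent. Statements about a random set implicitly require it to have at most $3n$ points, which fails with probability $e^{-\Omega(n)}$.

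Call an unlabeled set *good* if uniform labels make it calm with probability at least $1-\xi_n$. We let $\xi_n\to0$ slowly enough that all four subsamples are good with probability $1-o(1)$.

We view a vector $f$ as the function $f(v)=f^\top v$. Let $h^S_z(v)$, for $z\in S$, be the coefficients of the orthogonal projection of $v$ onto $\operatorname{span}S$. The OLS prediction at $v$ is $\sum_zh^S_z(v)y_z$, and
$$f(v)=\sum_{z\in S}h_z^S(v)f(z)\qquad\text{for all }f\in\operatorname{span}S. \tag{1}$$
By the Paley–Zygmund inequality, a Rademacher sum $Y$ with standard deviation $s$ satisfies
$$\Pr[Y\ge s/10]\ge0.16,\qquad \Pr[|Y|\ge s/2]\ge3/16. \tag{2}$$

### B.1 A maximum principle

Put $q=(p_1/2)^{2M}$, and note that $q=n^{-o(1)}$.

**Lemma 1.** *Consider a random labeled set that is calm with probability $1-o(1)$. Suppose that a family of pairs $(T,v)$, with $1\le|T|\le2M$, comes with events $B_{T,v}$ such that*

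- *$\Pr[B_{T,v}]\ge q$;*
- *any two events whose sets $T$ are disjoint are independent;*
- *$\Pr[v\text{ overshoots}\mid B_{T,v}]\ge1/16$.*

*Then there are sets $E,Z$ with $|E|\le n^{o(1)}$ and $|Z|=O(1/\pi)$ such that every pair has $T\cap E\neq\emptyset$ or $v\in Z$.*

*Proof.* Thin the events with independent coins so that each has probability $q$. Take a maximal subfamily with disjoint sets $T$ in which no $v$ appears more than $\lfloor1/(16q)\rfloor$ times, and let $k$ be its size.

A point that appears $j$ times overshoots together with one of its events with probability at least $jq/16-j^2q^2/2\ge jq/32$. The number of points for which this happens is at most $1/\pi$ when the set is calm. It is always at most the number of events that occur, whose second moment is at most $kq+(kq)^2$. By Cauchy–Schwarz, $kq/32\le1/\pi+o(kq+1)$, so $kq=O(1/\pi)$.

Let $E$ be the union of the chosen sets, and let $Z$ consist of the points that appear the maximum allowed number of times. ∎

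For $z\notin S_0$, let $\tilde z$ be the component of $z$ orthogonal to $S_0$, and put $g_z=\tilde z/\|\tilde z\|^2$. Then $g_z(z)=1$, $g_z$ vanishes on $S_0$, and $g_z(v)=h_z^{S_0\cup\{z\}}(v)$.

**Lemma 2.** *There are a realization of $S_0$, a partition $\Omega\setminus S_0=V\cup Z$ with $|Z|=O(1/\pi)$, and a set $X\subset V$ with $|X|\ge(1-\delta/2-o(1))N$, such that the following hold. Norms of functions are taken over $V$.*

**(a)** *For $z\in X$,*
$$\sum_{v\in V}|g_z(v)|\,\mathbf 1\{|g_z(v)|\ge L^{-0.9}\}=O(1/\pi),\qquad \sum_{v\in V}g_z(v)^2\,\mathbf 1\{|g_z(v)|<L^{-0.9}\}\le\zeta/\pi .$$

**(b)** *(Maximum principle.) Let $f=\sum_t\beta_tg_t\ne0$, where $\beta$ is supported on at most $2M$ points of $X$ and $\|\beta\|_1\le L^5\|f\|_\infty$. Then $\beta_vf(v)>0$ at every $v\in V$ with $|f(v)|=\|f\|_\infty$.*

**(c)** *For $T\subset X$ with $1\le|T|\le2M$, the set $S_0\cup S_2\cup T$ is good with probability at least $0.9$. Conditionally on $T\subset S_2$ with any prescribed labels, each $x\in X\setminus T$ overshoots for $S_0\cup S_2$ with probability less than $1/16$.*

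**(d)** *The set $S_0\cup S_3$ is good with probability $1-o(1)$.*

*In particular, $\|g_z\|_\infty=1$ and $\|g_z\|_2^2=O(1/\pi)$ for $z\in X$.*

*Proof.* *First step: bounds on typical coefficients.* For a good set $S$, only $O(1/\pi)$ points can overshoot with probability above a fixed positive constant. By (2) and the Berry–Esseen theorem, all but $O(1/\pi)$ points $v\notin S$ therefore satisfy
$$\|h^S(v)\|_2\le2,\qquad\sum_{z\in S}h^S_z(v)^2\,\mathbf 1\{|h^S_z(v)|<L^{-0.9}\}\le\zeta\delta^3/4 . \tag{3}$$

Apply Lemma 1 to $S$ with uniform labels. Use the pairs with $T\subset S$ and $\sum_{z\in T}|h^S_z(v)|\ge1$, and the events that the labels on $T$ match the signs of these coefficients. For all but $O(1/\pi)$ points $v$ we obtain
$$\sum_{z\in S\setminus E}|h^S_z(v)|\,\mathbf 1\{|h^S_z(v)|\ge L^{-0.9}\}<1, \tag{4}$$
since otherwise $\lceil L^{0.9}\rceil$ terms would already reach $1$.

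Fix a large constant $C$. Call $z\in S$ *clean in $S$* if there is a set $Z_z$ of at most $C/\pi$ points such that, over $v\notin S\cup Z_z$, the function $h_z^S$ is bounded by $1$ and satisfies the two bounds in (a) with $C/\pi$ and $\zeta/(2\pi)$. Sum (3) and (4) over $v$ and use Markov's inequality. If $S$ is good and $|S|\ge\delta n/2$, at most $(2\delta^2+o(1))|S|$ of its points are not clean.

The expected number of $z\notin S_0$ that are not clean in $S_0\cup\{z\}$ equals $(1-p_0)/p_0$ times the expected number of points not clean in $S_0$. So it is at most $(2\delta^2+o(1))N$. Fix an $S_0$ for which this number is at most $\delta N/2$, and for which each $S_0\cup S_i$ is good with conditional probability $1-o(1)$. This gives (d). Let $X_0$ be the set of $z\notin S_0$ that are clean in $S_0\cup\{z\}$.

*Second step: the maximum principle.* Call $(T,v)$, with $v\notin S_0\cup T$ and $|T|\le2M$, a *violation* if some $f=\sum\beta_tg_t$, with $\beta$ supported on $(T\cup\{v\})\cap X_0$, satisfies
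$$f(v)=1,\qquad\beta_v\le0,\qquad\max_T|f|\le1,\qquad\|\beta\|_1\le L^5 .$$
Then $T\neq\emptyset$.

Condition on $T\subset S_1$, and write $S=S_0\cup S_1$. With probability $1-o(1)$, the set $S_1\setminus T$ avoids $v$ and the sets $Z_t$ for $t\in\operatorname{supp}\beta$. Outside these sets, the expectation of $\sum_{z\in S_1\setminus T}f(z)^2$ is $O(L^{10}p_1/\pi)=o(1)$.

We have $f-\beta_vg_v\in\operatorname{span}S$, and $g_v$ has nonnegative inner product with the component of $v$ orthogonal to $S$. Since $\beta_v\le0$, it follows that $\sum_zh_z^S(v)f(z)\ge f(v)=1$. Hence, with probability $1-o(1)$,
$$\sum_{t\in T}|h_t^S(v)|+\frac1{10}\Big(\sum_{z\in S\setminus T}h_z^S(v)^2\Big)^{1/2}\ge1 .$$

Let $B_{T,v}$ be the event that $T\subset S_1$ and the labels on $T$ match the signs of $h_t^S(v)$, using any fixed pattern when these signs are undefined. Given $S_1$, it has probability $2^{-|T|}\mathbf 1\{T\subset S_1\}$, so events with disjoint sets $T$ are independent. By (2), Lemma 1 applies and gives sets $E,Z$. Then (b) holds with $V=\Omega\setminus(S_0\cup Z)$ and $X=X_0\setminus(E\cup Z)$. It implies $\|g_z\|_\infty=1$, so cleanness gives (a).

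*Third step: property (c).* For the second assertion, apply Lemma 1 to the offending pairs and delete the resulting $n^{o(1)}$ points from $X$.

For the first assertion, suppose there were $\lceil1/q\rceil$ disjoint offending sets. Thin their events $\{T\subset S_2\}$ to probability $q$, and let $Y$ count those that occur. Then $\mathbb EY^2=O(1)$, while $\mathbb E[Y;\,S_0\cup S_2\text{ not good}]\ge0.1$. This contradicts Cauchy–Schwarz. So it suffices to delete the union of a maximal disjoint family of offending sets. ∎

### B.2 Ruling out clusters

A *star* is a set $T_0\subset X$ of size $M$ for which some $v_0\in V$ satisfies $|g_t(v_0)|\ge\eta$ for all $t\in T_0$.

**Lemma 3.** *A family of disjoint stars covers at most $O(NL^{-0.1})$ points.*

For $T\subset\Omega\setminus S_0$, decompose $g_z$ orthogonally as
$$g_z=\sum_{t\in T}b^T_t(z)\,g_t+g_z^T .$$
The residual $g_z^T$ vanishes on $T$. For $z\notin T$, put $r^T(z)=g^T_z(z)$, which lies in $(0,1]$.

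**Lemma 4.** *If $T\subset X$, $|T|<2M$ and $z\in X\setminus T$, then $\|b^T(z)\|_1\le L$, $\|g_z^T\|_\infty\le1$ and $\|g_z-g_z^T\|_\infty\le1$.*

*Proof.* Write $b=b^T(z)$. Suppose that $|b_t|\ge\max(1,L^{-4}\|b\|_1)$. The function $f=g_t+g_z^T/b_t$ has coefficient zero at $t$ and coefficient norm at most $L^4+1$. Also $f(t)=1=\max_T|f|$. The maximum principle forces $|f(z)|>1$, which gives $b_tg_t(z)\ge|b_t|-1$.

For the other $t$, use $b_tg_t(z)\ge-|b_t|$. Summing,
$$1\ge1-r^T(z)=\sum_tb_tg_t(z)\ge\|b\|_1-2|T|(1+L^{-4}\|b\|_1).$$
So $\|b\|_1=O(M)$. The other two bounds hold on $T\cup\{z\}$ and on $T$ respectively, and the maximum principle extends them to $V$. ∎

**Proof of Lemma 3.**

*First step: stars have small coefficients.* Fix a star of the family. Replacing points by their negatives, assume $g_t(v_0)\ge\eta$ on $T_0$. The SVM solution for the vectors $\tilde t$ with labels $+1$ has the form $f_0=\sum_{t\in T_0}\beta_tg_t$ with $\beta\ge0$. It satisfies $f_0\ge1$ on $T_0$, with equality on the support of $\beta$.

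Since $f_0(v_0)\ge\eta\|\beta\|_1$, the maximum principle applies. It gives $\|f_0\|_\infty=1$, so $f_0=1$ on $T_0$ and $\|\beta\|_1\le1/\eta$. Put $B=2/\eta$ and
$$D=\{z\in X:|f_0(z)|\ge1/2\},\qquad\text{so that}\qquad|D|=O(B^2/\pi).$$
While working with this star, orient the points of $D$ so that $f_0>0$ on $D$.

*Second step: extending a star.* For $T_0\subset T\subset D$, let $f_T=\sum_{t\in T}\beta^T_tg_t$ be the function equal to $1$ on $T$. Add a point $z$, and write $T'=T\cup\{z\}$ and $\sigma=\beta_z^{T'}=(1-f_T(z))/r^T(z)$. For $t\in T$,
$$f_{T'}=f_T+\sigma g_z^T,\qquad\beta_t^{T'}=\beta^T_t-\sigma b^T_t(z),\qquad b_t^{T'}(u)=b_t^T(u)-b_z^{T'}(u)\,b_t^T(z), \tag{5}$$
and $b_z^{T'}(u)=g_u^T(z)/r^T(z)$.

A *state* is a set $T$ obtained from $T_0$ by $j\le L^{0.7}$ such additions with $\sum_i|\sigma_i|\le1/4$. We claim that every state has all $\sigma_i\ge0$ and satisfies
$$\beta^T>0,\qquad\|\beta^T\|_1\le B,\qquad\|f_T\|_\infty=1,\qquad\|f_T-f_0\|_\infty\le1/4. \tag{6}$$

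Assume (6) for $T$, and let $z\in X\setminus T$. If $|s|\le L^3$ and $|f_T(z)+s\,r^T(z)|\le1$, the maximum principle for $f_T+sg_z^T$ gives $s\,b_t^T(z)<\beta_t^T$ for all $t\in T$. Taking $s=\pm1/4$, $s=-\min(1/r^T(z),L^3)$ and $s=\min(\sigma,1)$, we obtain
$$|b_t^T(z)|\le4\beta^T_t\qquad(z\notin D), \tag{7}$$
$$b_t^T(z)\ge-\beta_t^T\max(r^T(z),L^{-3}),\qquad\min(\sigma,1)\,b_t^T(z)\le\beta_t^T\qquad(z\in D). \tag{8}$$

Here $\sigma\ge0$. If $\sigma\le1/4$, then (5) and (8) show that $\beta^{T'}\ge0$ and $1+\|\beta^{T'}\|_1\le(1+\sigma)(1+\|\beta^T\|_1)$. Lemma 4 gives $\|f_{T'}-f_T\|_\infty\le\sigma$. Together with the maximum principle, this proves (6) by induction.

We also need an improvement of Lemma 4 for states:
$$\|b^T(u)\|_1\le L^{0.71}\qquad(u\in D). \tag{9}$$
Let $m^T(u)=\sum_tb^T_t(u)$. By (8), the negative entries of $b^T(u)$ have total size at most $B$. For $T=T_0$, evaluate $g_u-g_u^{T_0}$ at $v_0$. Lemma 4 gives $m^{T_0}(u)\le(1+B)/\eta\le B^2$. By (5),
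$$m^{T'}(u)=m^T(u)+b_z^{T'}(u)\,(1-m^T(z)).$$
For $u\in T'$ we have $m^{T'}(u)=1$. For other $u\in D$ there are two cases.

- If $b_z^{T'}(u)<0$, then $|b_z^{T'}(u)|\le\sigma$ by (8). The increase is at most $\sigma\max_Dm^T$.
- Otherwise $0\le b_z^{T'}(u)\le\min(1/r^T(z),L)$ by Lemma 4. Since $1-r^T(z)\le\|b^T(z)\|_1$, inequality (8) gives $1-m^T(z)\le3B\max(r^T(z),L^{-3})$. The increase is at most $3B$.

Thus $\max_Dm^T\le e^{1/4}(B^2+3BL^{0.7})$, and (9) follows.

*Third step: an extremal state.* Put $\kappa=L^{-200}$. For a state $T$ and $t\in T$, define
$$\Phi_t^T=\beta_t^T+\kappa\sum_{u\in D}b_t^T(u).$$
Using $b^T_t(t)=1$, (8), Lemma 4 and (5), we get
$$\kappa+\beta_t^T/2\le\Phi_t^T\le\beta_t^T+L^{-98},\qquad\Phi_t^{T'}=\Phi_t^T-b_t^T(z)\,\Phi_z^{T'}. \tag{10}$$

Let $X_1$ consist of the points $t$ of the given stars with $\beta_t^{T_0}\le B/M$. It contains at least half of each star. For $x\in X_1$, define
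$$\phi(x)=\min\ \Phi_x^T\exp\Big(L^{-0.6}j+L^{0.1}\sum_{i\le j}\sigma_i\Big),$$
where the minimum is over all states containing $x$, built from any of the stars. Then $\phi(x)\le L^{-0.98}$. Fix a minimizing state $T$, together with its set $D$. By (10), its exponent is at most $200\log L$. So $j\le L^{0.7}-1$ and $\sum\sigma_i\le1/8$.

We claim that
$$\phi(z)\,|b_x^T(z)|=O(L^{-0.6})\,\phi(x)\qquad\text{for all }z\in X_1\setminus\{x\}. \tag{11}$$
This is clear if $|b_x^T(z)|\le L^{0.1}\beta_x^T$. Otherwise (7) and (8) show that $z\in D\setminus T$, $b^T_x(z)>0$ and $\sigma\le L^{-0.1}$. So $T'=T\cup\{z\}$ is a state. Minimality and (10) give
$$b_x^T(z)\,\Phi_z^{T'}\le\Phi_x^T\,(L^{-0.6}+L^{0.1}\sigma)\le\Phi_x^T\,(L^{-0.6}+2L^{0.1}\Phi_z^{T'}).$$
The definition of $\phi(z)$ gives $\phi(z)\le e^2\,\Phi_z^{T'}\phi(x)/\Phi_x^T$. Hence $\phi(z)b_x^T(z)\le(e^2L^{-0.6}+2L^{-0.88})\phi(x)$, which is (11).

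*Fourth step: sensitivity to a fresh subsample.* Keep $x,T,D$ as above, and put $U=T\cup S_2$ and $\theta=40\phi(x)$. Write $\|f\|_*$ for the $\ell_2$ norm of $f$ on $S_2$. By Lemma 2, (6) and Markov's inequality, with probability $1-o(1)$,
$$S_2\cap Z=\emptyset,\qquad\|g_x\|_*\le1,\qquad\sum_t\beta_t^T\|g_t\|_*\le1/20. \tag{12}$$
By (9), with probability at least $0.95$,
$$\sum_{z\in D}\|g_z^T\|_*^2=O(L^{0.82}|D|). \tag{13}$$

There are unique numbers $\gamma^U_z$, for $z\in U$, such that the coefficient of $g_x$ in any $f\in\operatorname{span}\{g_z:z\in U\}$ equals $\sum_z\gamma_z^Uf(z)$. Testing this formula on residuals and using (1), we find that $\gamma^U_x>0$ and
$$h_z^{S_0\cup U\setminus\{x\}}(x)=-\gamma^U_z/\gamma^U_x\qquad(z\in U\setminus\{x\}).$$
In the same way, for $u\notin S_0\cup U$,
$$|\gamma_u^{U\cup\{u\}}|=\frac{|b_x^U(u)|}{r^U(u)}\ge|b_x^U(u)|,\qquad\gamma_z^U=\gamma_z^{U\cup\{u\}}+\gamma_u^{U\cup\{u\}}\,h_z^{S_0\cup U}(u). \tag{14}$$

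Let $\nu(U)$ be the $\ell_2$ norm of $\gamma^U$ on $U\setminus T$. Suppose that (12) holds and $\nu(U)>\theta$. Testing on $f_T$ gives
$$\sum_{t\in T}\gamma_t^U\le\beta_x^T+\nu(U)/20\le\nu(U)/10 .$$
Give $T\setminus\{x\}$ the labels $+1$, and give the other points of $S_0\cup U\setminus\{x\}$ uniform labels. The prediction at $x$ is $1-\sum_{t\in T}\gamma^U_t/\gamma^U_x$ plus a Rademacher sum with standard deviation at least $\nu(U)/\gamma_x^U$. By (2), $x$ overshoots with probability at least $0.16$. Since $x\notin S_2$ with probability $1-o(1)$, Lemma 2(c) implies
$$\Pr[\nu(U)\le\theta\text{ and }S_0\cup U\text{ is good}]\ge1/2. \tag{15}$$

Next we transfer this bound to unsampled points. Let $J$ be the set of $u\in U\setminus T$ with $\nu(U\setminus\{u\})\le\theta$ and $\|h^{S_0\cup U\setminus\{u\}}(u)\|_2\le2$. Then
$$\sum_{u\in J}\min\big(1,(\gamma_u^U/\theta)^2\big)\le21 .$$
To see this, remove the $u\in J$ with the smallest $|\gamma_u^U|$. At most $16$ of its coefficients $h_z(u)$ exceed $1/2$ in absolute value. By (14), every other $z\in J$ keeps at least half of $|\gamma_z^U|$, so these points contribute at most $4$.

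For any nonnegative function $F$ and any $u$, we have
$$p_2\,\mathbb E[F(S_2);u\notin S_2]=(1-p_2)\,\mathbb E[F(S_2\setminus\{u\});u\in S_2].$$
Summing over $u$ and using (14), we obtain
$$\mathbb E\Big[\mathbf 1\{\nu(U)\le\theta\}\sum_{u\in X\setminus U:\ \|h^{S_0\cup U}(u)\|_2\le2}\min\big(1,b_x^U(u)^2/\theta^2\big)\Big]\le21/p_2 .$$
If $S_0\cup U$ is good, then by (3) the norm restriction omits only $O(1/\pi)$ points. With probability at least $1/4$ we therefore have (12), (13), $\nu(U)\le\theta$, and
$$\sum_{u\in X}\min\big(1,b_x^U(u)^2/\theta^2\big)=O(L^{0.6}/\pi). \tag{16}$$

*Fifth step: the rank bound.* Fix a realization of $S_2$ for which these four properties hold for all $x$ in a set $X_2\subset X_1$ with $|X_2|\ge|X_1|/4$. Define
$$H_{xz}=\phi(z)\,b_x^U(z)/\phi(x)\qquad(x,z\in X_2),$$
where $U$ depends on $x$ and the points have their original orientation. This matrix has unit diagonal. Its rank is at most $d$, because $b_x^U(z)$ is linear in $g_z$. Moreover,
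$$|b_x^U(z)-b_x^T(z)|=\Big|\sum_{u\in U\setminus T}\gamma_u^U\,g_z^T(u)\Big|\le\theta\,\|g_z^T\|_* .$$

By (11) and (13), the points $z\in D$ contribute at most
$$1+|D|\cdot O(L^{-1.2}+L^{-1.96+0.82})$$
to $\sum_zH_{xz}^2$. For $z\in X_2\setminus D$, inequalities (7) and (12) give $\|g_z^T\|_*\le2$, and so $|b_x^U(z)|\le3\theta$. By (16), these points contribute $O(L^{-1.96+0.6}/\pi)$.

Each row of $H$ thus has squared norm $O(L^{-1.1}/\pi)$. The inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$ now gives $|X_2|=O(dL^{-1.1}/\pi)=O(NL^{-0.1})$. ∎

Delete a maximal disjoint family of stars from $X$. Each $v\in V$ now has fewer than $M$ points $z\in X$ with $|g_z(v)|\ge\eta$. After deleting at most $N/L$ further points, each $z\in X$ has at most $L^2$ points $v\in V$ with $|g_z(v)|\ge\eta$. We still have $|X|\ge(1-\delta)N$.

**Lemma 5.** *For every $v\in V$,* $\ \sum_{z\in X}g_z(v)^2\,\mathbf 1\{L^{-0.8}\le|g_z(v)|<\eta\}=O(\eta/\pi)$.

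*Proof.* By dyadic summation, it suffices to show that $Y=\{z\in X:|g_z(v)|\ge\theta\}$ has size $O(1/(\pi\theta))$ for $L^{-0.8}\le\theta\le1$. If it is larger, Lemma 2(a) shows that the average of $|g_z(u)|$ over distinct $z,u\in Y$ is at most $\theta/8$. The same is then true for some subset of size $k=\lceil8/\theta\rceil$.

By Markov's inequality, this subset contains a set $T$ with $|T|\ge k/2$ and $\sum_{z\in T\setminus\{u\}}|g_z(u)|\le k\theta/4$ for all $u\in T$. The function $f=\sum_{z\in T}\operatorname{sign}(g_z(v))\,g_z$ satisfies
$$f(v)\ge k\theta/2>1+k\theta/4\ge\max_T|f| .$$
This contradicts the maximum principle. ∎

### B.3 Tilting the sample

Let $\psi(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)$ be the relative entropy of a sign with mean $a$ with respect to a uniform sign. It is convex, and $a^2/2\le\psi(a)\le a^2$.

**Lemma 6.** *There are a realization of $S_3$ with $S_0\cup S_3$ good, a number $R\ge-o(L)$, a set $I\subset X\setminus S_3$ with $|I|\ge e^Rn^{\epsilon/5}$, and a matrix $(a_{xz})_{x\in I,z\in X}$ with entries in $[-1,1]$ and operator norm at most $L^{O(1)}$, such that the following holds. Put $a_{xv}=0$ for $v\notin X$, and*
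$$f_x=\sum_{z\in S_3\cap X}a_{xz}g_z,\qquad e_x=\big(f_x(v)-a_{xv}\big)_{v\in S_3\cap V}.$$
*Then, uniformly in $x\in I$, we have $\sum_{z\in X}g_z(x)^2\le L/\pi$ and*
$$f_x(x)\ge1+2\delta-o(1),\quad\|e_x\|_\infty=o(1),\quad\|e_x\|_2^2\le10\zeta L,\quad\sum_{z\in S_3}\psi(a_{xz})\le R+o(L). \tag{17}$$

*Proof.* *First step: the tilt.* Write $p=p_3$ and $s=1+2\delta$. Let $P$ be the orthogonal projection of $\mathbb R^X$ onto $\{(w^\top g_z)_{z\in X}:w\in\mathbb R^d\}$. Then
$$\sum_zP_{xz}g_z=g_x,\qquad\sum_zP_{xz}^2=P_{xx},\qquad\sum_xP_{xx}\le d .$$
Call $x\in X$ a *test point* if $P_{xx}\le(1+\delta)d/|X|$ and $\sum_zg_z(x)^2\le L/\pi$. By Markov's inequality there are $\Omega(N)$ test points. Put $\lambda_{xz}=sP_{xz}/p$, with $\lambda_{xz}=0$ for $z\notin X$. Each test point satisfies
$$p\sum_z\lambda_{xz}^2\le(2-\epsilon/2)L. \tag{18}$$

Fix a test point and drop it from the subscripts. With $\Lambda=\log^2L$, define
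$$q_z=\begin{cases}p\sqrt{1+\lambda_z^2}&\text{if }|\lambda_z|\le\Lambda,\\ \min(p\lambda_z^2/\Lambda,\ L^{-10})&\text{otherwise,}\end{cases}\qquad a_z=\frac{p\lambda_z}{q_z}.$$
These satisfy
$$p\le q_z\le L^{-10},\qquad q_z-p\le p\lambda_z^2,\qquad|a_z|\le1,\qquad|a_z-\lambda_z|\le\lambda_z^2,\qquad\sum_zq_za_z^2\le2L .$$
The matrix $(\lambda_{xz})$ has operator norm at most $2/p$, and $(\lambda_{xz}^2)$ has row and column sums at most $4/p^2$. So $(a_{xz})$ has operator norm at most $L^{O(1)}$.

Let $\Pr_x$ include each $z$ in $S_3$ independently with probability $q_z$. Let $\ell_x$ be its likelihood ratio to the original law, and put $K_x=\mathbb E_x\log\ell_x$ and $R_x=\sum_zq_z\psi(a_z)$. The contribution of $z$ to $K_x+R_x$ is at most
$$q_z\log(q_z/p)-q_z+p+q_z\psi(a_z)+2(q_z-p)^2 .$$
The last terms sum to $o(1)$. For $|\lambda_z|\le\Lambda$, the remaining terms equal
$$p\Big(\lambda_z\operatorname{arsinh}\lambda_z-\sqrt{1+\lambda_z^2}+1\Big)\le p\lambda_z^2/2 .$$
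The points with $|\lambda_z|>\Lambda$ have $\sum q_z\le2L/\Lambda$, so they contribute $O(L\log L/\Lambda)=o(L)$. By (18),
$$K_x+R_x\le(1-\epsilon/4)L+o(L).$$

Keep $\Omega(N/L)$ test points whose $K_x$ lie in a common interval $[K,K+1]$, and put $R=(1-\epsilon/4)L-K$. Under $\Pr_x$, both $\log\ell_x$ and $\sum_{z\in S_3}\psi(a_z)$ have variance $O(L\log^2L)$. So with probability $1-o(1)$, we have $\ell_x\le e^{K+o(L)}$ and the last bound in (17).

*Second step: the error terms.* For $v\in V$, let
$$e(v)=\sum_{z\in S_3\cap X,\ z\ne v}a_zg_z(v).$$
This variable is independent of whether $v\in S_3$. It equals $e_x(v)$ for $v\in S_3$, and $e(x)=f_x(x)$ when $x\notin S_3$.

Its mean under $\Pr_x$ is $sg_x(v)-p\lambda_v$. At $v=x$ this is $s-o(1)$. It is $O(\eta)$ except at $L^2$ points $v$, which include $x$, and with probability $1-o(1)$ none of these is sampled.

Split the sum according to whether $|g_z(v)|\ge\eta$. Let $\sigma_+^2(v)$ and $\sigma_-^2(v)$ be the variances of the large and small parts. Then
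$$\sum_vq_v\sigma_+^2(v)\le L^{-10}\cdot2L\cdot L^2,\qquad\sigma_+^2(x)\le ML^{-10}.$$
By Chebyshev's inequality, with probability $1-o(1)$ the large part is within $o(1)$ of its mean at $x$ and at every sampled $v$.

For the small part, note that $q_za_z^2\le\Lambda p$ unless $q_z=L^{-10}$. The points with $q_z=L^{-10}$ have $\sum q_za_z^2\le L^{10}s^2P_{xx}\le L^{-80}$. Lemmas 5 and 2(a) therefore give
$$\sigma_-^2(v)\le2L\cdot L^{-1.6}+O(\Lambda\eta)+L^{-80}=O(\Lambda\eta),\qquad\pi\sum_v\sigma_-^2(v)\le2L(\zeta+O(\eta)). \tag{19}$$
Its summands are bounded by $\eta$. For fixed $k$, Rosenthal's inequality bounds its central moment of order $2k$ by
$$O\big(\sigma_-^{2k}(v)+\eta^{2k-2}\sigma_-^2(v)\big)=O\big((\Lambda\eta)^{k-1}\sigma_-^2(v)\big).$$
Take $k=10^6$ and sum over $v$ using (19). With probability $1-o(1)$, the small part is within $1/\log L$ of its mean at every $v\in V$. This proves the first two bounds in (17).

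Finally, write $q_v=p+(q_v-p)$ and use $\sum_v(q_v-p)\le2L$. The estimates above give
$$\mathbb E_x\|e_x\|_2^2=\sum_vq_v\,\mathbb E_xe(v)^2\le(2\zeta+o(1))L .$$
Let $C_x$ be the event that (17) holds, $x\notin S_3$ and $\ell_x\le e^{K+o(L)}$. By Markov's inequality, $\Pr_x[C_x]\ge1/2$.

*Third step: a second moment bound.* Let $Y$ be the average of $\ell_x\mathbf 1_{C_x}$ over the retained test points, so that $\mathbb EY\ge1/2$. We have
$$\mathbb E\,\ell_x\ell_{x'}=\prod_z\Big(1+\frac{(q_{xz}-p)(q_{x'z}-p)}{p(1-p)}\Big)\le\exp\Big(2p\sum_z\lambda_{xz}^2\lambda_{x'z}^2\Big).$$
For each $x$, the exponents sum over $x'$ to at most $L^{O(1)}$, so at most $L^{O(1)}$ of them exceed $1$. For those pairs, use $\ell_{x'}\le e^{K+o(L)}$ on $C_{x'}$. This gives
$$\mathbb EY^2\le e+e^{K+o(L)}/N\le3 .$$

By the Paley–Zygmund inequality and Lemma 2(d), some realization of $S_3$ has $Y\ge1/4$ and $S_0\cup S_3$ good. For this realization, at least $Ne^{-K-o(L)}\ge e^Rn^{\epsilon/5}$ of the events $C_x$ hold. Let $I$ be the set of these $x$. ∎

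### B.4 Tilting the labels

Fix $S=S_0\cup S_3$ from Lemma 6. We want to use the values of $f_x$ on $S$ as label means. The errors $e_x$ for different $x$ may be aligned, so we first make these vectors orthogonal. Put $k_0=\lceil e^Rn^{\epsilon/10}\rceil$.

**Lemma 7.** *There are distinct points $x_1,\dots,x_{k_0}\notin S$ and pairwise orthogonal vectors $\omega_1,\dots,\omega_{k_0}\in\mathbb R^S$ with*
$$\langle h^S(x_i),\omega_i\rangle\ge1,\qquad\|\omega_i\|_\infty\le1-\delta/2,\qquad\sum_{z\in S}\psi(\omega_i(z))\le R+\epsilon L/30 .$$

*Proof.* For $v\in S_3\cap V$, put $w(v)=|I|^{-1}\sum_{x\in I}e_x(v)^2$. Then $\sum_vw(v)\le10\zeta L$. There is an integer $k\in[k_0,k_0n^{\epsilon/20}]$ such that fewer than $k$ points have $w(v)>\delta^2/(100k)$. Otherwise, summing the harmonic series would give $\sum_vw(v)\ge\delta^2\epsilon L/2000>10\zeta L$. Call these points *heavy*.

Suppose that fewer than $k_0$ pairs $(x_i,\omega_i)$ have been chosen. Consider the vectors $\alpha\in\mathbb R^I$ for which $\sum_x\alpha_xf_x$ vanishes on $Z$ and on the heavy points, and has restriction to $S$ orthogonal to each chosen $\omega_i$. They form a subspace of codimension at most $3k$. Let $Q$ be the orthogonal projection onto its complement. Each function
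$$f'_x=f_x-\sum_{x'\in I}Q_{xx'}f_{x'}$$
satisfies all these constraints.

We have $\sum_xQ_{xx}\le3k$ and
$$\sum_x\Big\|e_x-\sum_{x'}Q_{xx'}e_{x'}\Big\|_2^2\le10\zeta L|I| .$$
So at least half of the $x\in I$ satisfy both $Q_{xx}\le12k/|I|$ and $\|e_x-\sum_{x'}Q_{xx'}e_{x'}\|_2^2\le40\zeta L$. Choose one that has not been used.

Row $x$ of $Q$ has norm $\sqrt{Q_{xx}}=O(n^{-\epsilon/40})$. Hence the vector $(\sum_{x'}Q_{xx'}a_{x'z})_z$ has norm at most $n^{-\epsilon/40+o(1)}$. Since $\sum_zg_z(x)^2\le L/\pi$, it follows that $f'_x(x)\ge1+2\delta-o(1)$.

At a point $v\in S_3\cap V$ that is not heavy, Cauchy–Schwarz gives
$$\Big|\sum_{x'}Q_{xx'}e_{x'}(v)\Big|\le\sqrt{Q_{xx}|I|\,w(v)}\le0.35\,\delta .$$
On these points, then, $f_x'(v)=a_{xv}+e'(v)$ with $|e'(v)|\le0.4\delta$ and $\sum_ve'(v)^2\le41\zeta L$. At all other points of $S$, the function $f'_x$ vanishes.

Let $\omega$ be the restriction of $f'_x/(1+\delta)$ to $S$. The first required bound follows from (1), and the second from $|f'_x|\le1+0.4\delta$ on $S$. For the third, convexity gives
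$$\psi\Big(\frac{a+e'}{1+\delta}\Big)\le\psi(a)+\delta\,\psi(e'/\delta)\le\psi(a)+e'^2/\delta .$$
So the sum is at most $R+o(L)+41\zeta L/\delta\le R+\epsilon L/30$. ∎

**Proof of Theorem 3.** Let $\Pr_i$ give the points of $S$ independent labels with means $\omega_i$. Its likelihood ratio to uniform labels is $\ell_i=\prod_z(1+\omega_i(z)y_z)$.

Under $\Pr_i$, the prediction at $x_i$ has mean at least $1$. Every label has variance at least $\delta/2$, so the fourth central moment of the prediction is $O(1)$ times its squared variance. The prediction is therefore at least its mean with probability bounded away from zero.

The variable $\log\ell_i$ has mean at most $R+\epsilon L/30$ and variance $O(\|\omega_i\|_2^2)=O(L)$. Hence the event
$$O_i=\{x_i\text{ overshoots and }\ell_i\le e^Rn^{\epsilon/20}\}$$
satisfies $\Pr_i[O_i]\ge c_1$ for a constant $c_1>0$.

Now use uniform labels, and put $Y=k_0^{-1}\sum_i\ell_i\mathbf 1_{O_i}$. For $i\ne j$,
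$$\mathbb E\,\ell_i\ell_j=\prod_z\big(1+\omega_i(z)\omega_j(z)\big)\le e^{\langle\omega_i,\omega_j\rangle}=1 .$$
Thus $\mathbb EY\ge c_1$ and $\mathbb EY^2\le1+e^Rn^{\epsilon/20}/k_0\le2$. By the Paley–Zygmund inequality, $Y\ge c_1/2$ with probability at least $c_1^2/8$.

On that event, at least $c_1n^{\epsilon/20}/2>1/\pi$ points overshoot. This contradicts the fact that $S$ is good. ∎
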